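# Near-Optimal Global Convergence of Robust Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

For s-rectangular robust MDPs with a smooth robust return, projected policy gradient is known to find an $\epsilon$-optimal policy in $O(1/\epsilon)$ iterations. This work gives a first-order method that needs only $\tilde O(\epsilon^{-1/3})$ robust gradients or robust Q-values, with polylogarithmic dependence on the number of actions. We further show that no method, even a randomized one that observes the whole worst-case model of each queried policy, has a better exponent with such a dependence. When the gradient is only $\nu$-Hölder, the optimal exponent is $1/(1+2\nu)$.

## 1 Introduction

A robust Markov decision process (MDP) scores a policy by its return under the worst model in an uncertainty set [2, 3]. When the set is s-rectangular, a stationary optimal policy exists, but it may have to be stochastic [4]. Policy gradient methods search for it by repeatedly evaluating policies, without solving the max-min problem in the robust Bellman operator.

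Kumar et al. [1] analyzed projected gradient ascent for this problem. If the robust return has an $L$-Lipschitz gradient, they obtain an $\epsilon$-optimal policy in $O(LSC_{\rm PL}^2/\epsilon)$ iterations. Here $S$ is the number of states and $C_{\rm PL}\ge1$ is a distribution mismatch coefficient. This matches the rate of the same method on non-robust MDPs [5]. It leaves open how fast a first-order method can be. Acceleration theorems from convex optimization do not answer the question, because the return is not concave, or even quasar-concave.

Our contributions are the following. We write $H=1/(1-\gamma)$ for the effective horizon, and $\mu_{\min}>0$ for the smallest initial probability.

- We improve the global rate from $O(1/k)$ to $\tilde O(1/k^3)$, where $k$ counts all oracle calls. An $\epsilon$-optimal policy is found with $\tilde O\big(H^{13/3}(1+\kappa L/\epsilon)^{1/3}\big)$ evaluations of the robust Q-value, where $\kappa\le1/\mu_{\min}$ is a mismatch coefficient. The same exponent is attained with gradients alone (Corollary 1).
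- We extend the bound to $\nu$-Hölder gradients, with exponent $1/(1+2\nu)$ (Corollary 2).
- We prove a matching lower bound (Theorem 2). For a fixed discount factor, a uniform initial distribution and many actions, the smooth problem needs $\tilde\Theta((LS/\epsilon)^{1/3})$ Q-value evaluations.

### Related Work

Table 1: Complexity of global convergence (fixed $\gamma$, uniform initial distribution, small $\epsilon$)

| Robust MDPs | Complexity | Remark |
|---|---|---|
| $(s,a)$-rectangular | $O(\log(1/\epsilon))$ | [6] |
| s-rectangular | $\tilde O(\epsilon^{-3})$ | [7] |
| Smooth s-rectangular | $O(LSC_{\rm PL}^2\,\epsilon^{-1})$ | [1], gradients |
| Smooth s-rectangular | $\tilde O(S^2L^{1/3}\epsilon^{-1/3})$ | This work, gradients |
| Smooth s-rectangular | $\tilde O((LS)^{1/3}\epsilon^{-1/3})$ | This work, Q-values |
| Smooth s-rectangular | $\Omega((LS)^{1/3}\epsilon^{-1/3})$ | This work, lower bound |

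**Smooth Robust MDPs.** The closest work is [1]. The paper [8] obtains the same $O(1/\epsilon)$ complexity for reward uncertainty in $L_p$ balls. We know of no earlier accelerated rate for smooth s-rectangular robust MDPs.

**General Robust MDPs.** The paper [9] claimed $O(\epsilon^{-4})$ for all compact uncertainty sets. The paper [10] refutes this claim in general and recovers it under additional conditions. For s-rectangular sets, [7] obtains $\tilde O(\epsilon^{-3})$ by entropy regularization, and [11] states an $O(\log(1/\epsilon))$ bound for mirror descent. By Theorem 2, no method that learns about the uncertainty set only through worst-case models can have a logarithmic bound with polylogarithmic dependence on the number of actions. Robust value iteration converges linearly [4], but it uses the stronger max-min primitive.

**Acceleration in Convex Optimization.** Guzmán [12] asked whether the rate $1/k^3$ is attainable for Euclidean-smooth convex functions on the $\ell_1$ ball. This was recently shown for quadratics [13] and, up to logarithms, in general [14, 15]. From [14–16] we take the idea of combining level cuts with a point that moves little along nested convex sets. The movement bound for the Steiner point goes back to [17]. Our hard instance adapts the smoothed chain construction of [18]. The case of a single state is covered by this literature. Our contribution is the non-concave problem with coupled states.

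**Acceleration without Convexity.** Line searches are an established substitute for convexity in accelerated methods, and they yield $\tilde O(1/k^2)$ for quasar-convex functions [19, 20]. We use one search parameter per state. Our implementation uses the policy switching rule of [21].

## 2 Preliminaries

**Notation:** The simplex over a finite set $\mathcal Z$ is $\Delta_{\mathcal Z}$, the Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. Inequalities and maxima of vectors are entrywise. The notation $\tilde O$ hides factors polylogarithmic in $S,A,H,L,1/\mu_{\min},1/\epsilon$, and constants depending on $\nu$.

### 2.1 Markov Decision Processes

An MDP $(\mathcal S,\mathcal A,\gamma,\mu,P,R)$ has $S$ states, $A$ actions, a discount factor $\gamma\in[0,1)$, an initial distribution $\mu$, a kernel $P$ and a reward $R$. The set of policies is $\Pi=(\Delta_{\mathcal A})^{\mathcal S}$, and $\Pi^\circ$ consists of the policies whose entries are all positive. The row of $\pi$ at state $s$ is $\pi_s$. For $x,z\in\Pi$, the *box* $[x,z]$ is the product over states of the segments $[x_s,z_s]$.

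We denote the value function by $v^\pi_{(P,R)}$ and the return by $\rho^\pi_{(P,R)}=\langle\mu,v^\pi_{(P,R)}\rangle$. The occupation measure is
$$d^\pi_P(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi,P,s_0\sim\mu)\in[\mu(s),H].$$

### 2.2 Robust Markov Decision Processes

Given an uncertainty set $\mathcal U$, the robust return is $\rho^\pi=\min_{(P,R)\in\mathcal U}\rho^\pi_{(P,R)}$. Its maximum over $\Pi$ is $\rho^*$.

**Assumption 1.** *The set $\mathcal U=\times_s\,\mathcal U_s$ is compact and s-rectangular, all rewards lie in $[0,1]$, and $\mu_{\min}:=\min_s\mu(s)>0$.*

#### 2.2.1 Rectangular Uncertainty Sets

For $p\in\Delta_{\mathcal A}$ and $v\in\mathbb R^{\mathcal S}$, let
$$F_s(p,v):=\min_{(P,R)\in\mathcal U}\sum_ap(a)\big(R(s,a)+\gamma\langle P(\cdot|s,a),v\rangle\big),\qquad (T^\pi v)(s):=F_s(\pi_s,v).$$
The fixed point $v^\pi\in[0,H]^{\mathcal S}$ of $T^\pi$ is the entrywise minimum of $v^\pi_{(P,R)}$ over $\mathcal U$, and $\rho^\pi=\langle\mu,v^\pi\rangle$ [4]. We use the following standard facts.

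- **(F1)** $F_s(p,v)$ is concave in $p$ and nondecreasing in $v$, and $F_s(p,v+c\mathbf 1)=F_s(p,v)+\gamma c$.
- **(F2)** If $T^\pi w\ge w$, then $v^\pi\ge T^\pi w$. If $T^\pi w\le w$, then $v^\pi\le w$.
- **(F3)** For a nonempty compact product $C=\times_sC_s\subseteq\Pi$, the operator $(T^Cv)(s):=\max_{p\in C_s}F_s(p,v)$ is a monotone $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $v^C$ is the value of some policy in $C$, and dominates the value of every policy in $C$. For $C=\Pi$ we write $T^*$ and $v^*$.
- **(F4)** For $v\in[0,H]^{\mathcal S}$ and $p,q\in\Delta_{\mathcal A}$, the map $t\mapsto F_s(p+t(q-p),v)$ is $H$-Lipschitz on $[0,1]$.

We measure errors against the unique solution $\zeta$ of the Bellman equation
$$\zeta(s)=\frac1{\mu(s)}+\gamma\max_{a,\ (P,R)\in\mathcal U}\langle P(\cdot|s,a),\zeta\rangle .$$
By this definition, for every $c\ge0$,
$$F_s(p,v-c\zeta)\ge F_s(p,v)-c\,\zeta(s)+\frac c{\mu(s)}.\tag{1}$$
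Our mismatch coefficient is
$$\kappa:=\frac{\langle\mu,\zeta\rangle}H=\max_{\pi\in\Pi,\ (P,R)\in\mathcal U}\ \sum_s\frac{(1-\gamma)\,d^\pi_P(s)}{\mu(s)}.$$
Since $0\le\zeta\le(H/\mu_{\min})\mathbf 1$, we have $\kappa\le1/\mu_{\min}$. For uniform $\mu$, we have $\kappa=S$.

#### 2.2.2 Robust First-Order Oracles

A *worst model* of $\pi$ is any minimizer $(P_\pi,R_\pi)$ of $\rho^\pi_{(P,R)}$ over $\mathcal U$. As $\mu$ is positive, the value of $\pi$ in this model is $v^\pi$. Let
$$Q^\pi_s(a):=R_\pi(s,a)+\gamma\langle P_\pi(\cdot|s,a),v^\pi\rangle,\qquad d^\pi:=d^\pi_{P_\pi}.$$
Then $v^\pi(s)=\langle Q^\pi_s,\pi_s\rangle$, and
$$F_s(p,v^\pi)-v^\pi(s)\le\langle Q^\pi_s,p-\pi_s\rangle\qquad\forall p\in\Delta_{\mathcal A}.\tag{2}$$
Suppose that the robust return is differentiable at $\pi\in\Pi^\circ$, relative to the affine hull of $\Pi$. The return of the model $(P_\pi,R_\pi)$ touches it from above at this interior point, so their derivatives agree. The policy gradient theorem then gives, for any choice of worst model,
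$$\langle\nabla_s\rho^\pi,p-\pi_s\rangle=d^\pi(s)\,\langle Q^\pi_s,p-\pi_s\rangle,\tag{3}$$
where $\nabla_s$ is the block of the gradient at $s$.

We consider two oracles. The *Q-oracle* returns $Q^\pi$, and hence $v^\pi$. The *gradient oracle* returns only $\nabla\rho^\pi$, as in [1]. Either can be computed from one worst model.

## 3 Main

This section presents the method and proves its rate. We need smoothness only along changes at one state.

**Assumption 2.** *The robust return is differentiable on $\Pi^\circ$. There are $L>0$ and $\nu\in(0,1]$ such that, whenever $\pi\in\Pi^\circ$ and $\pi'\in\Pi$ differ at a single state,*
$$\rho^{\pi'}\ge\rho^\pi+\langle\nabla\rho^\pi,\pi'-\pi\rangle-L\|\pi'-\pi\|^{1+\nu}.$$

An $L$-Lipschitz gradient, which is what the analysis of [1] uses, implies this with $\nu=1$. Both assumptions are in force throughout Sections 3 and 4.

A small non-robust example shows the difficulty. Take two states, uniform $\mu$ and $\gamma=3/4$. At state 1, action $a$ stays and earns $1/2$, while action $b$ moves to state 2 and earns $0$. State 2 is absorbing, and there $a$ earns $0$ and $b$ earns $1$. The unique optimal policy is $(b,b)$, yet the derivative of the return at $(a,a)$ towards $(b,b)$ is $-2$. So the return is not quasar-concave, and a cut by its full gradient can remove the optimum. We therefore cut at each state separately.

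The method reads the oracle through an affine *slope* $G^\pi_s$, with an associated constant $B$:
$$\begin{aligned}&\text{Q-oracle:}&&G^\pi_s(p):=\langle Q^\pi_s,p-\pi_s\rangle,&&B:=H;\\&\text{gradient oracle:}&&G^\pi_s(p):=\langle\nabla_s\rho^\pi,p-\pi_s\rangle/\mu(s),&&B:=H/\mu_{\min}.\end{aligned}$$
The first lemma turns smoothness of the scalar return into a bound on the Bellman operator at each state.

**Lemma 1 (Slope Lemma).** *Let $\pi\in\Pi^\circ$, $p\in\Delta_{\mathcal A}$ and $\phi:=F_s(p,v^\pi)-v^\pi(s)$. Then:*

*(a) $\phi\le\max\{G^\pi_s(p),0\}$.*

*(b) If $G^\pi_s(p)\ge0$, then $\displaystyle\phi\ge\frac{G^\pi_s(p)}B-\frac{L\|p-\pi_s\|^{1+\nu}}{\mu(s)}$.*

*Proof.* Part (a) follows from (2), (3) and $d^\pi(s)\ge\mu(s)$.

For (b), let $\pi'$ be $\pi$ with row $s$ replaced by $p$. Let $(P',R')$ attain $F_s(p,v^\pi)$ at $s$ and agree with $(P_\pi,R_\pi)$ elsewhere. This model lies in $\mathcal U$ by rectangularity. In it, the Bellman residual of $v^\pi$ under $\pi'$ equals $\phi$ at $s$ and zero elsewhere. With $d':=d^{\pi'}_{P'}$, Assumption 2 and (3) give
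$$d'(s)\,\phi=\rho^{\pi'}_{(P',R')}-\rho^\pi\ge\rho^{\pi'}-\rho^\pi\ge d^\pi(s)\langle Q^\pi_s,p-\pi_s\rangle-L\|p-\pi_s\|^{1+\nu}.$$
Dividing by $d'(s)\in[\mu(s),H]$ proves (b) for the gradient oracle.

For the Q-oracle, it remains to show $d^\pi(s)/d'(s)\ge1/H$. The chains $(\pi,P_\pi)$ and $(\pi',P')$ have the same law up to the time $t_s$ of their first visit to $s$. Hence $h:=\mathbb E[\gamma^{t_s}]$ is the same for both. By the strong Markov property, $d^\pi(s)$ and $d'(s)$ both lie in $[h,Hh]$. □

The second ingredient is a line search performed at all states together.

**Lemma 2 (Box Search Lemma).** *For $x,z\in\Pi^\circ$ and $\delta\in(0,1)$, a deterministic procedure $\mathrm{Search}(x,z)$ returns $y\in[x,z]$ with $v^y\ge v^{[x,z]}-\delta\mathbf 1$. It uses $O(H^2\log^3(2H/\delta))$ calls to the Q-oracle, or $O(SH\log^2(2SH/\delta))$ calls to the gradient oracle.*

*Proof.* See Appendix A. □

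The Q-oracle cost does not depend on $S$, which is what makes our final bound tight in $S$. By (F1) and (F3), the output satisfies
$$v^y\ge\max\{v^x,v^z\}-\delta\mathbf 1,\qquad F_s(p,v^y)\le v^{[x,z]}(s)\le v^y(s)+\delta\quad\forall p\in[x_s,z_s].\tag{4}$$

The third ingredient is geometric. The *Steiner point* of a nonempty compact convex set $K\subseteq\Delta_{\mathcal A}$ is
$$\mathrm{st}(K):=\mathbb E\Big[\arg\max_{p\in K}\langle\xi,p\rangle\Big]\in K,$$
where $\xi$ is a standard Gaussian vector in $\mathbb R^{\mathcal A}$.

**Lemma 3 (Movement Lemma; see [15–17]).** *If $K^1\supseteq\dots\supseteq K^N$ are nonempty compact convex subsets of $\Delta_{\mathcal A}$, then*
$$\sum_{k=1}^{N-1}\|\mathrm{st}(K^{k+1})-\mathrm{st}(K^k)\|\le8\sqrt{\ln(2A)\ln(2N)}.$$

*Proof.* Appendix B includes a short proof of this known bound. □

We can now define the method. Fix $\epsilon\in(0,1]$ and an integer $N\ge8B$. Set
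$$M=4+8\sqrt{\ln(2A)\ln(2N)},\qquad\tau=\frac{8B}N,\qquad m=\frac{2M}N,\qquad\eta=L(\tau m)^{1+\nu},$$
$$J=\Big\lceil4H\ln\frac{4H}\epsilon\Big\rceil,\qquad I=\Big\lceil\log_2\frac{16H^2}\epsilon\Big\rceil,\qquad\sigma_i=2^{-i}H\quad(1\le i\le I).$$
Every search is run with the tolerance
$$\delta=\min\Big\{\frac{\sigma_I}{2(N+I)},\ \frac{\lambda\sigma_I}{4B}\Big\},\qquad\text{where}\quad\lambda=\min\Big\{1,\Big(\frac{\sigma_I\,\mu_{\min}}{8BL}\Big)^{1/\nu}\Big\}.$$

**Procedure $\mathrm{Improve}(\pi,\sigma)$.** Start from $y^0=z^0=\pi$ and $K^0_s=\Delta_{\mathcal A}$. For $k=0,\dots,N-1$:

1. *Cut.* At each state, set $K^{k+1}_s=\{p\in K^k_s:G^{y^k}_s(p)\ge\sigma\}$.
2. *Chase.* If $K^{k+1}_s$ is empty, set $z^{k+1}_s=z^k_s$. Otherwise, choose $c^{k+1}_s\in K^{k+1}_s$ within distance $1/N$ of $\mathrm{st}(K^{k+1}_s)$, and set
$$z^{k+1}_s=z^k_s+\theta^k_s\,(c^{k+1}_s-z^k_s),\qquad\theta^k_s=\min\Big\{\frac12,\ \frac m{\|c^{k+1}_s-z^k_s\|}\Big\}.$$
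3. *Step.* Set $x^{k+1}=y^k+\tau(z^{k+1}-z^k)$.
4. *Search.* Set $y^{k+1}=\mathrm{Search}(x^{k+1},z^{k+1})$.

Return $y^N$.

**Outer loop.** Let $\pi^0$ be the uniform policy. For $j=0,\dots,J-1$, start from $\hat\pi=\pi^j$, update $\hat\pi\leftarrow\mathrm{Search}(\hat\pi,\mathrm{Improve}(\pi^j,\sigma_i))$ for $i=1,\dots,I$, and set $\pi^{j+1}=\hat\pi$.

The speed limit $m$ in step 2 is what lets all states move together. A Steiner point seldom jumps far, but at any given iteration it may do so at some state. Following that jump could lower the values of other states. With the speed limit, every step has a small smoothness error at every state.

**Lemma 4 (Invariant Lemma).** *Let $\pi\in\Pi^\circ$ and $\sigma\ge\sigma_I$. Then all points $x^k,y^k,z^k$ of $\mathrm{Improve}(\pi,\sigma)$ lie in $\Pi^\circ$, and*
$$y^k\ge\tau z^k,\qquad G^{y^k}_s(z^k_s)\le\sigma/2\quad\forall s.$$

*Proof.* The claims hold at $k=0$, since $\tau\le1$ and $G^\pi_s(\pi_s)=0$. Assume them at $k$. Whenever $c^{k+1}_s$ is defined, it satisfies the cut and $z^k_s$ does not, so $\theta^k_s$ is well defined. Further, $z^{k+1}\ge z^k/2$ is positive. The rows of $x^{k+1}$ sum to one, and
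$$x^{k+1}=(y^k-\tau z^k)+\tau z^{k+1}\ge\tau z^{k+1}.$$
Hence every point of the box $[x^{k+1},z^{k+1}]$ lies in $\Pi^\circ$ and dominates $\tau z^{k+1}$.

Write $y=y^{k+1}$ and $z=z^{k+1}$, and suppose $G^y_s(z_s)>\sigma/2$. The point $p=y_s+\lambda(z_s-y_s)$ lies in the searched segment, and $\|p-y_s\|^{1+\nu}\le2\lambda^{1+\nu}$. Lemma 1(b) gives
$$F_s(p,v^y)-v^y(s)>\frac{\lambda\sigma}{2B}-\frac{2L\lambda^{1+\nu}}{\mu_{\min}}\ge\frac{\lambda\sigma_I}{4B}\ge\delta,$$
which contradicts (4). □

The next lemma is the core of the analysis. It shows that a state with a large Bellman residual gains value, whatever happens at the other states.

**Lemma 5 (Statewise Increase Lemma).** *Let $\pi\in\Pi^\circ$, $\sigma\ge\sigma_I$ and $\ell:=\eta\zeta+\delta\mathbf 1$. At every state with $(T^*v^\pi)(s)-v^\pi(s)\ge2\sigma$, the output of $\mathrm{Improve}(\pi,\sigma)$ satisfies*
$$v^{y^N}(s)\ge v^\pi(s)+\sigma-N\ell(s).$$

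*Proof.* Write $u_k=v^{y^k}$. Call iteration $k$ *full* at $s$ if $K^{k+1}_s\ne\emptyset$ and $\theta^k_s=1/2$. Let $g_k(s)=\tau\sigma/(4B)$ in that case, and $g_k(s)=0$ otherwise.

We first bound the effect of one iteration. If $K^{k+1}_s$ is empty, then $x^{k+1}_s=y^k_s$. Otherwise, the cut and Lemma 4 give
$$G^{y^k}_s(x^{k+1}_s)=\tau\theta^k_s\big(G^{y^k}_s(c^{k+1}_s)-G^{y^k}_s(z^k_s)\big)\ge\tau\theta^k_s\,\sigma/2.$$
In both cases $\|x^{k+1}_s-y^k_s\|\le\tau m$. By Lemma 1(b),
$$(T^{x^{k+1}}u_k)(s)\ge u_k(s)+g_k(s)-\eta/\mu(s)\qquad\forall s.$$
Together with (1), this yields $T^{x^{k+1}}(u_k-\eta\zeta)\ge(u_k-\eta\zeta)+g_k$. Since $g_k\ge0$, (F2) gives $v^{x^{k+1}}\ge u_k-\eta\zeta+g_k$. By (4),
$$u_{k+1}\ge u_k+g_k-\ell.\tag{5}$$

Now fix a state $s$ as in the statement, and choose $p$ with $F_s(p,u_0)\ge u_0(s)+2\sigma$.

*Case 1: $p\notin K^N_s$.* Then $G^{y^k}_s(p)<\sigma$ for some $k<N$. By (5), $u_k\ge u_0-k\ell$. Lemma 1(a), (F1) and (1) give
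$$u_k(s)+\sigma>F_s(p,u_k)\ge F_s(p,u_0)-k\ell(s)\ge u_0(s)+2\sigma-k\ell(s).$$
By (5) again, $u_N(s)\ge u_k(s)-(N-k)\ell(s)\ge u_0(s)+\sigma-N\ell(s)$.

*Case 2: $p\in K^N_s$.* Then no set $K^k_s$ is empty. Put $c^0_s:=c^1_s$ and $r_k:=\|c^k_s-z^k_s\|$. As $z^{k+1}_s$ lies between $z^k_s$ and $c^{k+1}_s$,
$$\|z^{k+1}_s-z^k_s\|=\|c^{k+1}_s-z^k_s\|-r_{k+1}\le r_k-r_{k+1}+\|c^{k+1}_s-c^k_s\|.$$
We sum over $k$, using $r_0\le\sqrt2$, the accuracy $1/N$ of the points $c^k_s$, and Lemma 3:
$$\sum_{k<N}\|z^{k+1}_s-z^k_s\|\le\sqrt2+2+8\sqrt{\ln(2A)\ln(2N)}\le M.$$
An iteration that is not full moves $z_s$ by exactly $m$. There are therefore at most $M/m=N/2$ such iterations, and
$$\sum_{k<N}g_k(s)\ge\frac N2\cdot\frac{\tau\sigma}{4B}=\sigma.$$
Summing (5) completes the proof. □

The outer loop tries every dyadic target $\sigma_i$ and keeps the best result at each state. One outer iteration thus does nearly as well as a damped step of robust value iteration.

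**Theorem 1.** *For $0\le j<J$, the iterates follow the recursion*
$$v^{\pi^{j+1}}\ge\tfrac34v^{\pi^j}+\tfrac14T^*v^{\pi^j}-\sigma_I\mathbf 1-N\eta\zeta.\tag{6}$$
*Consequently,*
$$v^*-v^{\pi^J}\le\frac\epsilon2\,\mathbf 1+\frac{JL\,(16BM)^{1+\nu}}{N^{1+2\nu}}\,\zeta.\tag{7}$$

*Proof.* All iterates lie in $\Pi^\circ$ by Lemma 4. By (4), the vector $v^{\pi^{j+1}}+I\delta\mathbf 1$ dominates $v^{\pi^j}$ and the values of all $I$ outputs of Improve. Fix $s$, and let $b=(T^*v^{\pi^j})(s)-v^{\pi^j}(s)\in[0,H]$.

If $b\ge2\sigma_I$, then some $\sigma_i$ lies in $[b/4,b/2]$. Lemma 5 gives
$$v^{\pi^{j+1}}(s)\ge v^{\pi^j}(s)+b/4-N\eta\zeta(s)-(N+I)\delta.$$
If $b<2\sigma_I$, then
$$v^{\pi^{j+1}}(s)\ge v^{\pi^j}(s)-I\delta\ge v^{\pi^j}(s)+b/4-\sigma_I/2-I\delta.$$
Since $(N+I)\delta\le\sigma_I/2$, both cases imply (6).

Let $\alpha_0=H$ and $\alpha_{j+1}=(1-\frac1{4H})\alpha_j+\sigma_I$. We show by induction that
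$$v^{\pi^j}\ge v^*-\alpha_j\mathbf 1-jN\eta\zeta.$$
This holds at $j=0$. If it holds at $j$, then (F1) and (1) give $T^*v^{\pi^j}\ge v^*-\gamma\alpha_j\mathbf 1-jN\eta\zeta$. Substituting in (6) proves it at $j+1$, because $\frac34+\frac\gamma4=1-\frac1{4H}$.

Finally, $\alpha_J\le He^{-J/(4H)}+4H\sigma_I\le\epsilon/2$ and $\tau m=16BM/N^2$, which gives (7). □

For $\nu=1$, the second term of (7) decays as $\tilde O(N^{-3})$. It remains to count the oracle calls.

**Corollary 1 (Global optimality).** *Let $\nu=1$. With a suitable $N$, the method returns a policy with $\rho^*-\rho^{\pi^J}\le\epsilon$ after*
$$\tilde O\Big(H^4+H^{13/3}\Big(\frac{\kappa L}\epsilon\Big)^{1/3}\Big)\ \text{ Q-oracle calls},\qquad\text{or}\qquad\tilde O\Big(\frac{SH^{10/3}}{\mu_{\min}}\Big(1+\frac L\epsilon\Big)^{1/3}\Big)\ \text{ gradient calls}.$$
*With $\kappa$ replaced by $1/\mu_{\min}$, the same bounds give $\|v^*-v^{\pi^J}\|_\infty\le\epsilon$.*

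*Proof.* We argue for general $\nu$. Let $N$ be the least integer with $N\ge8B$ and
$$N^{1+2\nu}\ge2JH\kappa L(16BM)^{1+\nu}/\epsilon.$$
Since $J=\tilde O(H)$ and $M$ is polylogarithmic in $N$ and $A$,
$$N=\tilde O\Big(B+\big(H^2B^{1+\nu}\kappa L/\epsilon\big)^{1/(1+2\nu)}\Big).\tag{8}$$
Taking the inner product of (7) with $\mu$ and using $\langle\mu,\zeta\rangle=H\kappa$ gives $\rho^*-\rho^{\pi^J}\le\epsilon$. For the last claim, use $\zeta\le(H/\mu_{\min})\mathbf 1$ instead.

The method makes $JIN$ oracle calls for its cuts and runs $JI(N+1)$ searches. Also $I$ and $\log(1/\delta)$ are $\tilde O(1)$. By Lemma 2, the total is $\tilde O(H^3N)$ calls to the Q-oracle, or $\tilde O(SH^2N)$ calls to the gradient oracle. Now substitute $\nu=1$ and the value of $B$ in (8), using $\kappa\le1/\mu_{\min}$ for the gradient oracle. □

For comparison, the estimate $C_{\rm PL}\le H/\mu_{\min}$ turns the bound of [1] into $O(SH^2\mu_{\min}^{-2}L/\epsilon)$ gradient calls. Corollary 1 improves the dependence on $\epsilon$, $L$ and $\mu_{\min}$, at the price of a higher power of $H$. Any known upper bound on $\kappa$ can be used to set $N$.

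**Remark 1.** With exact Steiner points the method is deterministic. For a practical substitute, let $c^{k+1}_s$ be the average of $n$ maximizers of independent Gaussian linear functions over the polytope $K^{k+1}_s$. This point lies in the polytope, and its mean squared distance to the Steiner point is at most $1/n$. By Markov's inequality and a union bound, $n=\lceil SN^3IJ/\omega\rceil$ makes all these points accurate enough with probability at least $1-\omega$. Step 2 therefore needs polynomially many linear programs and no oracle calls.

## 4 Weakly Smooth Case

Differentiability alone does not imply a Lipschitz gradient, contrary to [1, Proposition 1]. For instance, take one state, $\gamma=0$ and policies $(t,1-t)$. The concave function $\frac12-\frac14|t-\frac12|^{3/2}$ is the minimum of its tangent lines, which take values in $[0,1]$ for $t\in[0,1]$. It is therefore the robust return of a compact convex reward set. Its derivative is $\frac12$-Hölder but not Lipschitz.

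Assumption 2 covers such returns, since it holds whenever $\|\nabla\rho^\pi-\nabla\rho^{\pi'}\|\le L\|\pi-\pi'\|^\nu$.

**Corollary 2.** *For every $\nu\in(0,1]$, the method finds an $\epsilon$-optimal policy with*
$$\tilde O\Big(H^4+H^3\big(H^{3+\nu}\kappa L/\epsilon\big)^{1/(1+2\nu)}\Big)$$
*calls to the Q-oracle. Replacing $\kappa$ by $1/\mu_{\min}$ gives $\epsilon$-optimality at every state. With the gradient oracle, $\tilde O(SH^2N)$ calls suffice, where $N$ is given by (8) with $B=H/\mu_{\min}$.*

*Proof.* These are the counts obtained in the proof of Corollary 1 before setting $\nu=1$. □

## 5 Lower Bound

We now show that these exponents are optimal. An algorithm may be randomized and may know $\gamma,\mu,L,\nu$. For each queried policy it receives a worst model, from which both of our oracles can be computed.

**Theorem 2 (Optimality of the rate).** *Fix $\mathcal S$, a positive $\mu$, $\gamma\in[0,1)$, $\nu\in(0,1]$ and $L>0$. Let $n\ge2$ be an integer with $L\le H\mu_{\min}(4n^2)^\nu$. There is a distribution over robust MDPs with $8n^4$ actions and convex uncertainty sets, all satisfying Assumptions 1 and 2, with the following property. The output $\hat\pi$ of any algorithm that makes fewer than $n$ queries satisfies*
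$$\mathbb E\big[v^*(s)-v^{\hat\pi}(s)\big]\ge\frac L{32\,\mu(s)\,n^{1+2\nu}}\quad\forall s,\qquad\mathbb E\big[\rho^*-\rho^{\hat\pi}\big]\ge\frac{SL}{32\,n^{1+2\nu}}.$$
*These instances have $\kappa=S$. For $\nu=1$, their full gradient is $L$-Lipschitz.*

*Proof.* *Construction.* Let $\beta=1/(4n^2)$ and $r_s=L\beta^\nu/(2H\mu(s))\le1/2$. Every state is absorbing, so $\kappa=S$. Split the actions into $n$ groups of size $8n^3$. Independently for each state $s$ and each $i\le n$, draw an action $a_{s,i}$ uniformly from group $i$. For $w$ in the simplex $\Delta_n$ on $\{1,\dots,n\}$, let
$$\psi(w)=2\beta\sum_ii\,w_i+\frac\beta2\|w\|^2\in[0,1].$$
With $e_a$ the unit vector of action $a$, the reward set at $s$ is
$$\mathcal R_s=\Big\{r_s\Big(\sum_iw_i\,e_{a_{s,i}}+c\mathbf 1\Big):\ w\in\Delta_n,\ \psi(w)\le c\le1\Big\}.$$
It is convex, compact and contained in $[0,1]^{\mathcal A}$. The robust value is $v^\pi(s)=Hr_sf_s(\pi_s)$, where
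$$f_s(p)=\min_{w\in\Delta_n}\Big\{\langle w,\chi\rangle+\frac\beta2\|w\|^2\Big\},\qquad\chi_i=p(a_{s,i})+2\beta i.$$
The unique minimizer $w(p)$ is the projection of $-\chi/\beta$ onto $\Delta_n$. The worst reward at $s$ is given by $w=w(\pi_s)$ and $c=\psi(w)$.

*Smoothness.* By Danskin's theorem, $\nabla f_s(p)=\sum_iw_i(p)\,e_{a_{s,i}}$. Projections are nonexpansive, so
$$\|\nabla f_s(p)-\nabla f_s(p')\|\le\min\{2,\|p-p'\|/\beta\}\le2\beta^{-\nu}\|p-p'\|^\nu.$$
Since $\rho^\pi=\frac12L\beta^\nu\sum_sf_s(\pi_s)$, both smoothness claims follow.

*Locality.* Suppose $p(a_{s,k})\le\beta$. We claim that $w_i(p)=0$ for all $i>k$. Otherwise, the optimality condition for $w=w(p)$ at such an index $i$ gives
$$(2k+2)\beta\le\chi_i<\chi_i+\beta w_i\le\chi_k+\beta w_k\le(2k+2)\beta,$$
a contradiction. So $w(p)$ is also the minimizer over vectors supported on the first $k$ coordinates.

*Information.* We may assume that the algorithm makes exactly $n-1$ queries $\pi^1,\dots,\pi^{n-1}$, and that it is defined on every sequence of answers. Put $\pi^n=\hat\pi$. Fix $s$, and condition on the algorithm's randomness and on the draws at all other states.

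Consider a modified run, in which the $k$-th answer at $s$ is computed by minimizing over the first $k$ coordinates only. In this run $\pi^k$ depends only on $a_{s,1},\dots,a_{s,k-1}$. At most $1/\beta$ entries of $\pi^k_s$ exceed $\beta$, so
$$\Pr\big[\pi^k_s(a_{s,k})>\beta\big]\le\frac{4n^2}{8n^3}=\frac1{2n}.$$
With probability at least $1/2$, none of these $n$ events occurs. By locality and induction on $k$, the true run then equals the modified run. In that case, putting all the weight of $w$ on coordinate $n$ gives $f_s(\hat\pi_s)\le2\beta n+\frac32\beta$.

The uniform distribution on $a_{s,1},\dots,a_{s,n}$ has $f_s\ge\frac1n+2\beta$. Hence $\max f_s-f_s(\hat\pi_s)\ge\frac1{2n}$ with probability at least $1/2$, and
$$\mathbb E\big[v^*(s)-v^{\hat\pi}(s)\big]\ge\frac{Hr_s}{4n}=\frac{L\beta^\nu}{8n\,\mu(s)}\ge\frac L{32\,\mu(s)\,n^{1+2\nu}}.$$
Summing against $\mu$ gives the second bound. □

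The condition on $n$ holds for all large $n$, and $\log A=O(\log n)$ in these instances. Thus, for fixed $\gamma$, small $\epsilon$ and polynomially many actions, the upper and lower bounds for the Q-oracle meet:

- $\epsilon$-optimality at every state takes $\tilde\Theta\big((L/(\mu_{\min}\epsilon))^{1/(1+2\nu)}\big)$ calls, for every positive $\mu$.
- $\epsilon$-optimality of the return takes $\tilde\Theta\big((LS/\epsilon)^{1/(1+2\nu)}\big)$ calls over instances with $\kappa=O(S)$, which include all instances with uniform $\mu$.

**Remark 2.** The lower bound also holds with kernel uncertainty alone. Reserve two absorbing states with rewards $1$ and $0$. At every other state, set the reward to zero and read $R(s,a)$ as the probability of moving to the first absorbing state rather than the second. Then $v^\pi(s)=\gamma Hr_sf_s(\pi_s)$. For $\gamma>0$, the same proof applies to these $S-2$ states, with the bound at each multiplied by $\gamma$.

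## 6 Discussion

For smooth s-rectangular robust MDPs, we reduced the first-order complexity from the $O(\epsilon^{-1})$ of [1] to $\tilde O(\epsilon^{-1/3})$, and showed that this exponent is optimal when actions are many. The proof replaces the PL condition by an increase of the value at each state, so the mismatch coefficient enters the Q-oracle bound only through a cube root.

The faster rate belongs to a new update, whose iterations cost more arithmetic than a projection. The coefficient $\kappa$ differs from $C_{\rm PL}$, and we do not claim that it is smaller on every instance. Nor do we claim optimality in $H$, in $S$ for the gradient oracle, or when $A$ is fixed and $\epsilon\to0$. Inexact oracles and non-differentiable returns are outside our analysis.

## References

[1] N. Kumar et al. Towards faster global convergence of robust policy gradient methods. European Workshop on Reinforcement Learning, 2023.

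[2] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[3] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

[4] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1):153–183, 2013.

[5] L. Xiao. On the convergence rates of policy gradient methods. *Journal of Machine Learning Research*, 2022.

[6] Y. Li, G. Lan, and T. Zhao. First-order policy optimization for robust Markov decision process. arXiv:2209.10579.

[7] Z. Chen and H. Huang. Accelerated policy gradient for s-rectangular robust MDPs with large state spaces. ICML, 2024.

[8] U. Gadot et al. Solving non-rectangular reward-robust MDPs via frequency regularization. arXiv:2309.01107.

[9] Q. Wang, C. P. Ho, and M. Petrik. Policy gradient in robust MDPs with global convergence guarantee. ICML, 2023.

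[10] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.

[11] Q. Wang, S. Xu, C. P. Ho, and M. Petrik. Policy gradient for robust Markov decision processes. arXiv:2410.22114.

[12] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.

[13] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.

[14] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.

[15] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

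[16] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701.

[17] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.

[18] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.

[19] O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.

[20] D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943.

[21] H. S. Chang, R. Givan, and E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 14:309–341, 2004.

## A Robust MDPs: Searching a Box

This appendix proves Lemma 2. Throughout, $C=[x,z]\subseteq\Pi^\circ$.

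**Proposition 1 (Policy switching, after [21]).** *Given finitely many policies, let $\pi$ copy at each state the row of a policy whose robust value is largest there. Then $v^\pi$ dominates all their robust values.*

*Proof.* Let $w$ be the entrywise maximum of the values. If row $s$ comes from policy $q$, then $F_s(q_s,w)\ge F_s(q_s,v^q)=w(s)$. So $T^\pi w\ge w$, and (F2) applies. □

The next result tests a proposed change at all states at once. A bad row can lower the values of many other states, so we undo only those rows that are certainly bad.

**Proposition 2 (Filtering).** *Given $y,q\in\Pi$ and $\delta'\in(0,1)$, one can find a policy $q'$ with $q'_s\in\{y_s,q_s\}$ for all $s$ and*
$$v^{q'}\ge T^qv^y-\delta'\mathbf 1,$$
*together with its value, using $\lceil H\ln(H/\delta')\rceil+2$ calls to the Q-oracle.*

*Proof.* Let $u=v^y$, $E_0=H$, $E_{i+1}=\gamma E_i$ and $q^0=q$. Define
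$$q^{i+1}_s=\begin{cases}y_s&\text{if }v^{q^i}(s)<u(s)-E_{i+1},\\q^i_s&\text{otherwise.}\end{cases}$$
In the first case we say that $s$ is reset. We show by induction that
$$v^{q^i}\ge u-E_i\mathbf 1\qquad\text{and}\qquad T^{q^i}u\ge T^qu.\tag{9}$$
Both hold at $i=0$. Assume them at $i$, and write $w=v^{q^i}$.

At a reset state, $F_s(y_s,w)\ge u(s)-E_{i+1}>w(s)$. At any other state, $F_s(q^i_s,w)=w(s)\ge u(s)-E_{i+1}$. Thus $T^{q^{i+1}}w\ge\max\{w,u-E_{i+1}\mathbf 1\}$, and (F2) gives the first claim at $i+1$.

At a reset state we also have
$$F_s(q^i_s,u)\le F_s(q^i_s,w+E_i\mathbf 1)=w(s)+E_{i+1}<u(s)=F_s(y_s,u).$$
So $T^{q^{i+1}}u\ge T^{q^i}u$, which gives the second claim.

Take $q'=q^n$ with $n=\lceil H\ln(H/\delta')\rceil$, so that $E_n\le\delta'$. By (9),
$$v^{q'}=T^{q'}v^{q'}\ge T^{q'}u-\gamma E_n\mathbf 1\ge T^qu-\delta'\mathbf 1.$$
The evaluated policies are $y,q^0,\dots,q^n$. □

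*Proof of Lemma 2 for the Q-oracle.* Let $\delta'=\delta/(4H)$ and $n=\lceil\log_2(H/\delta')\rceil$. Start from $y=x$. In each round, apply Proposition 2 to $y$ and each candidate
$$q=y+2^{-i}(e-y),\qquad e\in\{x,z\},\quad0\le i\le n.$$
Then replace $y$ by the policy that Proposition 1 builds from $y$ and all the outputs. All these policies lie in $C$.

Let $u$ and $u'$ be the values before and after a round. Fix $s$, and put $b=(T^Cu)(s)-u(s)\ge0$. The maximum in $(T^Cu)(s)$ is attained at $y_s+t(e_s-y_s)$ for some $e\in\{x,z\}$ and $t\in[0,1]$.

If $t\ge2^{-n}$, then some $2^{-i}$ with $0\le i\le n$ lies in $[t/2,t]$. By concavity, that candidate has $F_s(q_s,u)\ge u(s)+b/2$. If $t<2^{-n}$, then $b\le\delta'$ by (F4), while $u'(s)\ge u(s)$. In both cases $u'(s)\ge u(s)+b/2-\delta'$. Hence, by (F3),
$$\|v^C-u'\|_\infty\le\Big(1-\frac1{2H}\Big)\|v^C-u\|_\infty+\delta'.$$
After $\lceil2H\ln(2H/\delta)\rceil$ rounds, the error is at most $\delta/2+2H\delta'=\delta$. Each round uses $O(H\log^2(2H/\delta))$ calls. □

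*Proof of Lemma 2 for the gradient oracle.* Let $\delta'=\delta/(2SH)$. Start from $y=x$ and sweep through the states, updating one row at a time.

To update state $s$, let $y(t)$ be the current policy with row $s$ replaced by $x_s+t(z_s-x_s)$. Call $t^*\in[0,1]$ *best* if $v^{y(t^*)}\ge v^{y(t)}$ for all $t\in[0,1]$. By (F3), a best point exists, and it satisfies
$$v^{y(t^*)}(s)=\max_{p\in[x_s,z_s]}F_s\big(p,v^{y(t^*)}\big).\tag{10}$$
Bisect $[0,1]$ as follows. At the midpoint $t$, keep the closed right half if $\langle\nabla_s\rho^{y(t)},z_s-x_s\rangle\ge0$, and the closed left half otherwise.

The retained interval always contains a best point. Indeed, suppose a best point $t^*$ is discarded. By (3), $\langle Q^{y(t)}_s,y(t^*)_s-y(t)_s\rangle\le0$. Then (2) gives $T^{y(t^*)}v^{y(t)}\le v^{y(t)}$, and (F2) gives $v^{y(t^*)}\le v^{y(t)}$. So the midpoint is best as well, and it is retained.

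After $\lceil\log_2(H^2/\delta')\rceil$ halvings, take any $t$ in the interval. By (F4) and contraction, $\|v^{y(t)}-v^{y(t^*)}\|_\infty\le H^2|t-t^*|\le\delta'$ for a best point $t^*$ in that interval. If $w$ is the value before the update, the new value is therefore at least $w-\delta'\mathbf 1$. By (10), its entry at $s$ is also at least $(T^Cw)(s)-\delta'$.

It follows that a sweep starting from value $u$ ends with a value $u'\ge T^Cu-S\delta'\mathbf 1$. Thus
$$\|v^C-u'\|_\infty\le\gamma\|v^C-u\|_\infty+S\delta'.$$
After $\lceil H\ln(2H/\delta)\rceil$ sweeps, the error is at most $\delta/2+SH\delta'=\delta$. Each sweep uses $O(S\log(2SH/\delta))$ calls. □

## B Optimization: Movement of the Steiner Point

*Proof of Lemma 3.* The support function $h_k(\xi)=\max_{p\in K^k}\langle\xi,p\rangle$ is Lipschitz. Almost everywhere, its gradient is the unique maximizer. Gaussian integration by parts gives $\mathrm{st}(K^k)=\mathbb E[\xi\,h_k(\xi)]$.

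For $k<N$, let $u_k$ be a unit vector in the direction of $\mathrm{st}(K^k)-\mathrm{st}(K^{k+1})$, chosen arbitrarily if the difference is zero. Put $Y=\max_k|\langle\xi,u_k\rangle|$. The sets are nested, so $h_k\ge h_{k+1}$. Moreover $h_1(\xi)-h_N(\xi)\le2\|\xi\|_\infty$. Therefore
$$\sum_{k<N}\|\mathrm{st}(K^k)-\mathrm{st}(K^{k+1})\|=\sum_{k<N}\mathbb E\big[\langle\xi,u_k\rangle\big(h_k(\xi)-h_{k+1}(\xi)\big)\big]\le2\,\mathbb E\big[Y\|\xi\|_\infty\big].$$
For standard Gaussians $X_1,\dots,X_n$, not necessarily independent, Jensen's inequality and $\mathbb E\,e^{X_i^2/4}=\sqrt2$ give $\mathbb E\max_iX_i^2\le4\ln(2n)$. Hence $\mathbb EY^2\le4\ln(2N)$ and $\mathbb E\|\xi\|_\infty^2\le4\ln(2A)$. The Cauchy–Schwarz inequality completes the proof. □
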